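# Reference generic terminal ingredients for typical trackable systems: a preview of ⌈n/m⌉ steps suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reference generic terminal ingredients allow one offline design to serve every reachable reference in nonlinear tracking model predictive control (MPC). We ask whether they exist as soon as each reference can be tracked on its own, and how far they have to look ahead. We consider smooth discrete-time systems with $n$ states and $m$ inputs, with references in a compact set strictly inside the constraints.

For a residual set of systems, a preview of $\lceil n/m\rceil$ steps suffices. If every reference can be tracked locally at a cost quadratic in the initial error, then there is a quadratic terminal cost that depends continuously on $\lceil n/m\rceil$ consecutive reference samples. Its terminal controller uses one more sample. The same holds for every prescribed exponential rate, and no controllability is assumed.

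For $n>m$ and a suitable reference set, one step less fails on an open set of systems, even for nonlinear controllers with memory. For $n\ge2$, no bound in terms of $n$ and $m$ is valid for all systems.

## I. Introduction

A terminal cost and a terminal set are the usual means of certifying stability in MPC. Köhler, Müller and Allgöwer [1] showed how to compute them once for a whole class of references. Their terminal cost $\|x-x_r\|^2_{P_f(r)}$ is parameterized by the current reference sample $r=(x_r,u_r)$ and is obtained from linear matrix inequalities (LMIs).

A design for one specific reference knows the entire future of that reference, whereas a reference generic design knows one sample. This leads to the following question. *If each reference can be tracked on its own, how many samples does a reference generic terminal cost need?*

One would expect this number to grow as the system approaches the loss of stabilizability. We show that, for typical systems, it is bounded by the dimensions alone. Here *typical* means belonging to a residual, and hence dense, set of smooth systems.

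### Related work

Terminal ingredients for a given setpoint or trajectory are constructed in [2]–[4]. The reference generic conditions in [1] are sufficient conditions. For the related control contraction metrics, converse results assume feedback linearizability [5] or an incremental Lyapunov function for the closed loop [6].

A finite preview is known to suffice in several settings. If the linearization along all references is uniformly controllable in a fixed number of steps, a terminal equality constraint can be used [7]. Under stabilizability conditions, a long horizon can replace the terminal ingredients [8]. The resulting horizon bounds grow with the constants in those conditions, compare [9]. For switched linear systems with finitely many modes, [10], [11] characterize stabilization by hierarchies of path-dependent LMIs, with look-ahead in [11]. To our knowledge, no bound on the preview that depends only on the dimensions has been obtained for nonlinear tracking without controllability.

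The difficulty comes from singular trajectories, along which the linearization is uncontrollable. In continuous time, their typical properties were studied by transversality in [12], [13]. We borrow this method. As in Takens' embedding theorem [14], repeated points require a separate argument. We also use a duality between Lyapunov inequalities and measures, in the spirit of [15], and a special case of the interval decomposition of zigzag modules [16].

### Contribution

For typical systems, Theorem 1 shows that trackability of each individual reference is *equivalent* to the existence of quadratic reference generic terminal ingredients with preview $\lceil n/m\rceil$. The equivalence holds for every exponential rate, so further preview cannot improve the worst-case rate. The residual set does not depend on the constraints, the cost or the rate.

Theorem 2 shows that $\lceil n/m\rceil$ is optimal for $n>m$, and that the restriction to typical systems cannot be dropped for $n\geq2$. Proposition 1 gives rank conditions that can be checked on a given model. One of them holds for the car model in [1].

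### Outline

Section II introduces terminal ingredients with preview. Section III proves their existence, and Section IV proves the lower bounds. Section V contains two examples, and Section VI concludes.

## II. Tracking MPC with reference preview

### A. Notation

We write $\|x\|_P^2=x^\top Px$, and $\mathsf e_j$ for the $j$-th unit vector. The space $C^\infty(\mathbb R^{n+m},\mathbb R^n)$ carries the Whitney topology. A subset is residual if it contains a countable intersection of open dense sets. Residual subsets of this space are dense [17]. "Measurable" means universally measurable.

### B. Setup

Let $n,m\geq1$, and consider
$$x(t+1)=f(x(t),u(t)),\qquad (x(t),u(t))\in\mathcal Z,$$
with $f\in C^\infty(\mathbb R^{n+m},\mathbb R^n)$ and $\mathcal Z$ compact. Fix a compact set $\mathcal Z_r\subset\operatorname{int}\mathcal Z$.

A *path* of length $T$ is a sequence of samples $r_k=(x_k,u_k)$, $0\le k<T$, with $x_{k+1}=f(r_k)$. This also defines its final state $x_T$. The paths of length $T$ with all samples in $\mathcal Z_r$ form a compact set $\mathcal W_T$. A *reference* $r(t)=(x_r(t),u_r(t))$, $t\geq0$, is an infinite path in $\mathcal Z_r$.

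The tracking error is $e=x-x_r$. The stage cost is
$$\ell(x,u,r)=\|x-x_r\|_Q^2+\|u-u_r\|_R^2,\qquad Q,R\succ0,$$
and $\ell(t)$ denotes its value at time $t$. Fix a rate $\rho\in(0,1]$.

**Definition 1.** A reference is *trackable with rate $\rho$* if there are $c,\delta>0$ such that, whenever $\|e(0)\|\le\delta$, some input sequence satisfies the constraints and
$$\sum_{t\ge0}\rho^{-2t}\ell(t)\le c\|e(0)\|^2.\tag{1}$$

The inputs and the constants may depend on the entire reference. For $\rho=1$, this is the property delivered by a trajectory specific quadratic terminal cost.

### C. Terminal cost and terminal set

Fix $L\ge1$ and call the paths of length $L$ *windows*. For $z=(r_0,\dots,r_L)\in\mathcal W_{L+1}$, we always write
$$w=(r_0,\dots,r_{L-1}),\qquad w^+=(r_1,\dots,r_L).$$

**Definition 2.** *Terminal ingredients with preview $L$ and rate $\rho$* consist of a constant $\alpha>0$ and continuous matrices $P_f(w)\succ0$ on $\mathcal W_L$ and $K_f(z)$ on $\mathcal W_{L+1}$. With
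$$V_f(x,w)=\|x-x_0\|^2_{P_f(w)},\qquad k_f=u_0+K_f(z)(x-x_0),$$
they must satisfy
$$\rho^{-2}V_f(f(x,k_f),w^+)\le V_f(x,w)-\ell(x,k_f,r_0),\qquad (x,k_f)\in\mathcal Z,\tag{2}$$
for all $z\in\mathcal W_{L+1}$ and all $x$ with $V_f(x,w)\le\alpha$.

**Remark 1.** An MPC scheme with horizon $N$ evaluates the terminal cost and set at the window starting at time $t+N$. The stability proof of [1, Thm. 1] applies unchanged. The controller $k_f$ only defines the candidate solution at time $t+1$, so its additional sample is not needed at time $t$. In particular, for $L=1$ the online problem is exactly that of [1].

### D. Preliminary results

We absorb the rate into the Jacobians:
$$A(r)=\rho^{-1}\partial_xf(r),\qquad B(r)=\rho^{-1}\partial_uf(r).$$
Along a path, we abbreviate $A_k=A(r_k)$ and $B_k=B(r_k)$. A *costate* along a path is a sequence $p_0,\dots,p_T$ with
$$p_k=A_k^\top p_{k+1},\qquad B_k^\top p_{k+1}=0.$$
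It describes a component of the error that the input cannot influence to first order.

The initial values $p_0$ form a subspace $\mathcal S(r_0,\dots,r_{T-1})$, whose dimension is denoted by $d(r_0,\dots,r_{T-1})$. This subspace does not depend on $\rho$. With $\mathcal S=\mathbb R^n$ for the empty path,
$$\mathcal S(r_0,\dots,r_j)=A_0^\top\big(\ker B_0^\top\cap\mathcal S(r_1,\dots,r_j)\big).\tag{3}$$
If $p_0\ne0$, then all $p_k$ are nonzero. Hence the property $d\ge1$ passes from a path to its segments.

For a costate along a reference and any trajectory in $\mathcal Z$, Taylor's theorem gives
$$\big|\rho^{-k-1}p_{k+1}^\top e(k+1)-\rho^{-k}p_k^\top e(k)\big|\le c_0\rho^{-k}\|p_{k+1}\|\,\ell(k),\tag{4}$$
where $c_0$ is independent of the reference.

**Assumption 1.** Along every reference, the only bounded costate is zero.

**Lemma 1.** *If every reference is trackable with rate $\rho$, then Assumption 1 holds. Under Assumption 1, there are $C\ge1$ and $\gamma\in(0,1)$ such that every costate along a path in $\mathcal W_T$ satisfies*
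$$\|p_0\|\le C\gamma^T\|p_T\|.\tag{5}$$

*Proof.* **Part I.** Suppose that a reference has a bounded nonzero costate. After shifting the reference, we may assume $p_0\neq0$. By (1), $\rho^{-k}e(k)\to0$. Summing (4) therefore gives $|p_0^\top e(0)|\le c'\|e(0)\|^2$ for a constant $c'$. This fails when $e(0)$ is a small multiple of $p_0$.

**Part II.** There is a $T_0$ such that all costates along paths in $\mathcal W_{T_0}$ satisfy $\max_{1\le k\le T_0}\|p_k\|\ge2\|p_0\|$. Otherwise, compactness and a diagonal argument give a reference and a costate with $\|p_0\|=1$ and $\sup_k\|p_k\|\le2$.

On a path of length $T$, apply this repeatedly until an index $k>T-T_0$ is reached. Then $\|p_k\|\ge2^{\lfloor T/T_0\rfloor}\|p_0\|$. Also, $\|p_k\|\le a^{T_0}\|p_T\|$ with $a=\max\{1,\max_{\mathcal Z_r}\|A\|\}$. This proves (5). ∎

## III. Existence of reference generic terminal ingredients

We first show that infeasibility of the design is witnessed by a measure on costates. Such a measure cannot exist if the costates of successive windows fit together, since they then grow according to (5). They can only fail to fit at windows with $d\ge2$. For typical systems, we show that this happens a bounded number of times, except along periodic references, which are treated by a Riccati equation.

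### A. Conditions based on the linearization

Define the compact set
$$\mathcal E=\{(z,p):\ z\in\mathcal W_{L+1},\ \|p\|=1,\ B_0^\top p=0\}.$$
For a matrix function $X\succeq0$ on $\mathcal W_L$, let
$$D_X(z,p)=\|p\|^2_{X(w^+)}-\|A_0^\top p\|^2_{X(w)}.$$

Suppose that $P=X^{-1}$ exists at $w$ and $w^+$. The distance to a subspace has the dual representation
$$\min_v\|A_0\xi+B_0v\|_{P(w^+)}=\max\{p^\top A_0\xi:\ B_0^\top p=0,\ \|p\|_{X(w^+)}\le1\}.$$
Maximizing over $\|\xi\|_{P(w)}\le1$ shows that, for fixed $z$, positivity of $D_X(z,p)$ for all $(z,p)\in\mathcal E$ is equivalent to
$$\min_v\|A_0\xi+B_0v\|^2_{P(w^+)}<\|\xi\|^2_{P(w)}\qquad\forall\xi\ne0.\tag{6}$$

**Lemma 2.** *If a continuous $X\succeq0$ satisfies $D_X>0$ on $\mathcal E$, then terminal ingredients with preview $L$ and rate $\rho$ exist.*

*Proof.* By compactness, we may add a small multiple of $I$ and assume $X\succ0$. Set $P=X^{-1}$. For $\kappa>0$, consider the pairs $(z,\xi)$ with $\|\xi\|=1$ and
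$$\min_v\big\{\|A_0\xi+B_0v\|^2_{P(w^+)}+\kappa^{-1}\|v\|_R^2\big\}+\kappa^{-1}\|\xi\|^2_{Q+I}<\|\xi\|^2_{P(w)}.$$
These sets are open and increase with $\kappa$. By (6) they cover the compact set of all pairs, so one $\kappa$ works for all pairs.

Let $P_f=\kappa P$, and let $v=K_f(z)\xi$ be the minimizer. The matrix $K_f$ is continuous because $R\succ0$, and
$$(A_0+B_0K_f)^\top P_f(w^+)(A_0+B_0K_f)\preceq P_f(w)-Q-K_f^\top RK_f-I.$$
We conclude as in [1, Lemma 1]. The Taylor remainder contributes $O(\|x-x_0\|^3)$ to (2), uniformly in $z$, and is absorbed by the term $-I$ for small $\alpha$. The constraints hold for small $\alpha$ because $\mathcal Z_r\subset\operatorname{int}\mathcal Z$ is compact. ∎

**Lemma 3.** *Suppose that no terminal ingredients with preview $L$ and rate $\rho$ exist. Then there is a probability measure $\mu$ on $\mathcal E$ such that*
$$\int D_X\,d\mu\le0\quad\text{for all bounded measurable }X\succeq0.\tag{7}$$
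*Moreover, $p\in\mathcal S(w^+)$ holds $\mu$-almost everywhere.*

*Proof.* **Part I.** By Lemma 2, $\mathcal E$ is nonempty. The convex cone $\{D_X: X\succeq0\text{ continuous}\}$ misses the open cone of strictly positive functions in $C(\mathcal E)$. The Hahn–Banach and Riesz theorems give a probability measure that satisfies (7) for continuous $X$.

For bounded measurable $X$, approximate $X^{1/2}$ by continuous matrices $Y_j$ in $L^2$ of the sum of the distributions of $w$ and $w^+$. Applying (7) to $Y_j^\top Y_j$ and passing to the limit proves (7) for $X$.

**Part II.** For $0\le j\le L$, let $\mathcal S_j(w)$ be the subspace belonging to the first $j$ samples of $w$. Let $\Pi_j(w)$ be the orthogonal projector onto $\mathcal S_j(w)^\perp$. It is a semialgebraic function of the Jacobians, and hence Borel.

Suppose that $p\in\mathcal S_j(w^+)$ almost everywhere for some $j<L$. This is trivial for $j=0$. By (3), $A_0^\top p\in\mathcal S_{j+1}(w)$ almost everywhere. Thus (7) with $X=\Pi_{j+1}$ reads
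$$\int\|\Pi_{j+1}(w^+)p\|^2d\mu\le0.$$
Hence $p\in\mathcal S_{j+1}(w^+)$ almost everywhere, and induction completes the proof. ∎

### B. Chains of windows

For $z\in\mathcal W_{L+1}$, write $w\to w^+$ if $d(z)\ge1$. A *chain* of length $T$ is a sequence $w_0\to\dots\to w_T$. A window is *branching* if $d(w)\ge2$. Branching windows in a chain or path are counted by position.

A *certificate* for a Borel set $\mathcal U\subseteq\mathcal W_L$ is a bounded measurable $X\succeq0$ that vanishes outside $\mathcal U$ and satisfies
$$D_X(z,p)>0\quad\text{for all }(z,p)\in\mathcal E\text{ with }w^+\in\mathcal U,\ p\in\mathcal S(w^+).$$
We will repeatedly use the following consequence of (3):
$$(z,p)\in\mathcal E,\quad p\in\mathcal S(w^+),\quad A_0^\top p\ne0\quad\Longrightarrow\quad w\to w^+.\tag{8}$$

**Lemma 4.** *Let Assumption 1 hold. If there is a $J$ such that every chain in a Borel set $\mathcal U$ contains at most $J$ branching windows, then $\mathcal U$ has a certificate.*

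*Proof.* Define the Borel function
$$g(w,w^+)=\max\{\|A_0^\top p\|:\ p\in\mathcal S(w^+),\ B_0^\top p=0,\ \|p\|\le1\}.$$
The *gain* of a chain is the product of $g$ over its transitions.

First consider a chain with positive gain whose inner windows $w_1,\dots,w_{T-1}$ are not branching. Let $q_{k+1}\in\mathcal S(w_{k+1})$ be a unit maximizer for $g(w_k,w_{k+1})$. For $0<k<T$, the vector $A_k^\top q_{k+1}$ lies in $\mathcal S(w_k)$, which is the line spanned by $q_k$. Hence $p_T=q_T$ and $p_k=A_k^\top p_{k+1}$ define a costate, and $\|p_0\|$ equals the gain. By (5), the gain is at most $C\gamma^T$.

Cutting at the branching windows shows that every chain of length $T$ in $\mathcal U$ has gain at most $C^{J+1}\gamma^T$.

For $w\in\mathcal U$, let $G_T(w)$ be the supremum of the gains of chains of length $T$ in $\mathcal U$ that end at $w$. Here $G_0=1$, and an empty supremum is zero. The strict superlevel sets of $G_T$ are projections of Borel sets, so $G_T$ is measurable [18, Ch. 7]. Thus
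$$\sigma(w)=\sum_{T\ge0}G_T(w)^2\geq1$$
is bounded and measurable. Appending a transition to a chain gives
$$\sigma(w^+)\ge1+g(w,w^+)^2\sigma(w)$$
whenever $w\to w^+$ within $\mathcal U$. By (8), setting $X=\sigma I$ on $\mathcal U$ and $X=0$ elsewhere gives a certificate. ∎

This already yields a result for explicitly given systems.

**Proposition 1.** *Let Assumption 1 hold. Terminal ingredients with preview $L$ and rate $\rho$ exist in each of the following cases.*

*(a) $d(w)\le1$ for all $w\in\mathcal W_L$. In particular, $L=1$ suffices if $\operatorname{rank}B(r)\ge n-1$ on $\mathcal Z_r$.*

*(b) $L=1$, the matrix $B$ is constant on $\mathbb R^{n+m}$, and $\operatorname{rank}[B,\ A(r)B]\ge n-1$ on $\mathcal Z_r$.*

*Proof.* In case (a), Lemma 4 gives a certificate for $\mathcal W_L$. This excludes the measure of Lemma 3.

In case (b), $A$ depends only on the state. Thus $\hat{\mathcal S}(r_0)=\mathcal S(r_0,(f(r_0),u))$ does not depend on $u$. The induction in Lemma 3 can therefore be continued for one more step, which gives $p\in\hat{\mathcal S}(w^+)$ almost everywhere. By the rank condition, $\dim\hat{\mathcal S}\le1$ at the inner windows of every chain. The proof of Lemma 4, with $\hat{\mathcal S}$ in place of $\mathcal S$, again excludes the measure. ∎

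### C. Typical systems

For the rest of this section, let $L=\lceil n/m\rceil$, so that $mL\ge n$.

Call a path *critical* if each of its segments with at most $L+1$ samples has $d\ge1$. The path underlying a chain of positive length is critical. For a path of length $T$, let $J$ be its number of branching windows, and let
$$\beta=T+1-\#\{x_0,\dots,x_T\}$$
be its number of state repetitions. The next lemma bounds both numbers independently of $T$.

**Lemma 5.** *There is a residual set $\mathcal G\subset C^\infty(\mathbb R^{n+m},\mathbb R^n)$ such that, for $f\in\mathcal G$, every critical path in $\mathbb R^{n+m}$ with pairwise distinct samples satisfies*
$$J+n\beta\le2n-1.\tag{9}$$

*Proof.* **Part I: Decomposition.** Consider arbitrary matrices $(A_k,B_k)_{0\le k<T}$. Write $\mathcal S_{s,t}$ for the subspace belonging to the samples $s,\dots,t-1$, with $\mathcal S_{s,s}=\mathbb R^n$ and $\mathcal S_{s,T+1}=\{0\}$. We construct costates $p^i$ on time intervals $[s_i,t_i]$ such that
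$$\{p^i_s:\ [s,t]\subseteq[s_i,t_i]\}\ \text{ is a basis of }\mathcal S_{s,t}\qquad(0\le s\le t\le T).\tag{10}$$

At time $0$, choose representatives of a basis of each quotient $\mathcal S_{0,t}/\mathcal S_{0,t+1}$, and give them the end time $t$.

Suppose that the vectors at time $s<T$ have been chosen. By (3), each vector with end time $t>s$ has a preimage under $A_s^\top$ in $\ker B_s^\top\cap\mathcal S_{s+1,t}$. Continue its costate by such a preimage. The preimages with end time $t$ are independent modulo $\mathcal S_{s+1,t+1}$, because a combination of them in that space is mapped into $\mathcal S_{s,t+1}$. Complete them to a basis of $\mathcal S_{s+1,t}/\mathcal S_{s+1,t+1}$. The added vectors start new costates with end time $t$. This proves (10).

**Part II: Codimension.** The critical matrix sequences with exactly $J$ branching windows form a semialgebraic set $\Sigma_{T,J}$. We claim that
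$$\operatorname{codim}\Sigma_{T,J}\ge mT-n+1+J.\tag{11}$$

There are finitely many possible lists of intervals in (10). Fix one, and retain a subfamily of its costates, with lengths $\lambda_i=t_i-s_i$.

Given the matrices $A_k$, each costate is determined by its final value. After normalization, this contributes $n-1$ parameters. At each of its $\lambda_i$ steps, the costate imposes $m$ linear equations on $B_k$. All these equations are independent, since the vectors present at any one time are independent by (10).

Projection does not increase the dimension of a semialgebraic set [19, Sec. 2.8]. Hence the matrix sequences with this list of intervals have codimension at least
$$\sum_i(m\lambda_i-n+1).\tag{12}$$

If $T<L$, then $J=0$, and retaining one costate on $[0,T]$ gives (11).

If $T\ge L$, retain all costates with $\lambda_i\ge L$. There is at least one. By (10), summing $d$ over the segments of length $L+1$ and of length $L$ gives, respectively,
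$$\sum_i(\lambda_i-L)\ge T-L,\qquad\sum_i(\lambda_i-L+1)\ge T-L+1+J.$$
Insert these bounds into (12), using $mL\geq n$ and
$$m\lambda_i-n+1=(m-1)(\lambda_i-L)+(\lambda_i-L+1)+(mL-n).$$
This proves (11).

**Part III: Transversality.** We use the following consequence of the multijet transversality theorem [17, Ch. II, Thm. 4.13]. Consider the space of tuples $(r_k,y_k,A_k,B_k)_{k<T}$ with pairwise distinct $r_k$, and a submanifold of codimension greater than $T(n+m)$. For a residual set of $f$, no tuple $(r_k,f(r_k),\partial_xf(r_k),\partial_uf(r_k))_{k<T}$ lies in this submanifold.

The path conditions $y_k=x_{k+1}$, $k<T-1$, are $n(T-1)$ independent linear equations. A fixed pattern of $\beta$ repetitions among $x_0,\dots,x_{T-1},y_{T-1}$ adds $n\beta$ independent equations. Membership in $\Sigma_{T,J}$ involves only the matrices. The total codimension is therefore at least
$$T(n+m)+J+n\beta-(2n-1).$$
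This exceeds $T(n+m)$ whenever (9) fails. A semialgebraic set is a finite union of submanifolds [19, Sec. 2.9]. Intersecting the countably many resulting residual sets gives $\mathcal G$. ∎

Chains may use the same sample many times, so Lemma 5 does not apply to them directly. Let $\mathcal C\subseteq\mathcal W_L$ be the set of windows that lie on a closed chain of positive length.

**Lemma 6.** *Let $f\in\mathcal G$.*

*(a) Every $w\in\mathcal C$ has exactly one successor $\theta(w)$ in $\mathcal C$. A chain that leaves $\mathcal C$ never returns to it.*

*(b) A chain that avoids $\mathcal C$ contains at most $4n+2L$ branching windows.*

*Proof.* Consider a finite or infinite critical path on which some state repeats. Let $x_t=x_s$, $s<t$, be the first repetition, and put $\tau=t-s$. The *exit time* is the first $t'\ge t$ with $r_{t'}\ne r_{t'-\tau}$, if there is one.

We claim that the states $x_{t'},x_{t'+1},\dots$ are pairwise distinct. By construction, $x_{t'-\tau},\dots,x_{t'-1}$ are distinct and $x_{t'}=x_{t'-\tau}$. If the claim fails, there is a first $t''>t'$ with $x_{t''}\in\{x_{t'-\tau},\dots,x_{t''-1}\}$. The samples $r_{t'-\tau},\dots,r_{t''-1}$ are then pairwise distinct and form a critical path with $\beta=2$. This contradicts (9).

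(a) Fix a closed chain at $w$, of length $T_1\ge1$, and take any chain from $w$ to some $w'\in\mathcal C$. Concatenate the closed chain, the connecting chain, and infinitely many copies of a closed chain at $w'$.

The resulting critical path visits finitely many states, so it has no exit time. Since $x_{T_1}=x_0$, its first repetition occurs by time $T_1$. The whole path is thus determined by the fixed closed chain and is periodic from time $T_1$ on. Hence the connecting chain lies in $\mathcal C$ and is determined by its length. This proves both assertions.

(b) Chains of length zero are trivial. If no state repeats on the underlying path, apply (9). Otherwise, let $t'$ be the exit time, or the length of the path if there is none. We have $t'-t<L$, since otherwise the windows starting at $s$ and $t$ coincide and belong to $\mathcal C$.

The segment before time $t$ and the segment from time $t'$ on each have pairwise distinct samples. By (9), each contains at most $2n-1$ branching windows. At most $t'-t+L-1<2L$ windows lie in neither segment. ∎

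### D. Main result

**Theorem 1.** *Let $f$ belong to the residual set $\mathcal G$. For all compact sets $\mathcal Z$ and $\mathcal Z_r\subset\operatorname{int}\mathcal Z$, all $Q,R\succ0$ and all $\rho\in(0,1]$, the following are equivalent.*

1. *Every reference is trackable with rate $\rho$.*
2. *Assumption 1 holds.*
3. *There exist terminal ingredients with preview $\lceil n/m\rceil$ and rate $\rho$.*

*Proof.* Summing (2) with the weights $\rho^{-2t}$ shows that 3 implies 1. By Lemma 1, 1 implies 2. It remains to derive 3 from 2.

**Part I: Partition.** The relation $\to$ is $\sigma$-compact, since it is a projection of the closed set of paths and costates with $\|p_0\|=1$. Consequently, $\mathcal C$ is $\sigma$-compact. So is the set $\mathcal F\supseteq\mathcal C$ of windows that can be reached from $\mathcal C$ by a chain. The graph of $\theta$ is also $\sigma$-compact, so $\theta$ is Borel.

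Partition $\mathcal W_L$ into the Borel sets
$$\mathcal U_1=\mathcal F\setminus\mathcal C,\qquad\mathcal U_2=\mathcal C,\qquad\mathcal U_3=\mathcal W_L\setminus\mathcal F.$$
By Lemma 6(a), a transition from $\mathcal U_i$ to $\mathcal U_j$ requires $j\le i$. By Lemmas 4 and 6(b), the sets $\mathcal U_1$ and $\mathcal U_3$ have certificates $X_1$ and $X_3$.

**Part II: Periodic windows.** Each $w\in\mathcal C$ generates a periodic reference through $\theta$, of some period $\tau$. Let $\Phi$ and $\Gamma$ be the transition and reachability matrices of $(A_k,B_k)$ over one period.

The pair $(\Phi,\Gamma)$ is stabilizable. Otherwise, the Hautus test gives a complex $q\ne0$ with $\Phi^\top q=\lambda q$, $\Gamma^\top q=0$ and $|\lambda|\ge1$. The real or imaginary part of $p_{j\tau}=\lambda^{-j}q$ then extends to a bounded nonzero costate, contrary to Assumption 1.

Starting from $P_0=0$, define on $\mathcal C$ the Riccati iteration
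$$\|\xi\|^2_{P_{j+1}(w)}=\|\xi\|^2+\min_v\big\{\|v\|^2+\|A_0\xi+B_0v\|^2_{P_j(\theta(w))}\big\}.$$
It is monotone and, by stabilizability, bounded for each $w$. Its limit $P\succeq I$ is Borel and solves the same recursion. Hence (6) holds for $w^+=\theta(w)$.

Set $X_2=P^{-1}\preceq I$ on $\mathcal C$ and $X_2=0$ elsewhere. Consider $(z,p)\in\mathcal E$ with $w^+\in\mathcal C$ and $p\in\mathcal S(w^+)$. If $w\in\mathcal C$ and $A_0^\top p\ne0$, then $w^+=\theta(w)$ by (8), and (6) gives $D_{X_2}>0$. Otherwise, $D_{X_2}=\|p\|^2_{X_2(w^+)}>0$. Thus $X_2$ is a certificate for $\mathcal U_2$.

**Part III: Contradiction.** Suppose that statement 3 fails, and let $\mu$ be the measure of Lemma 3. We show successively for $i=1,2,3$ that $\mu\{w^+\in\mathcal U_i\}=0$.

Discard the null set on which $p\notin\mathcal S(w^+)$, and the null sets $\{w^+\in\mathcal U_j\}$ with $j<i$. Where $w^+\in\mathcal U_i$, we have $D_{X_i}>0$. Where $w^+\in\mathcal U_j$ with $j>i$, we have $D_{X_i}=0$. Indeed, by (8), a nonzero value would require a transition from $\mathcal U_i$ to $\mathcal U_j$. Inequality (7) now forces $\mu\{w^+\in\mathcal U_i\}=0$.

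The three sets cover $\mathcal W_L$, which contradicts $\mu(\mathcal E)=1$. ∎

**Remark 2.** The proof produces a continuous solution of $D_X>0$. This is a strict parameter dependent LMI on a compact set, so $X$ can be chosen polynomial in $w$. We obtain no bound on its degree, on $P_f$ or on $1/\alpha$.

## IV. Necessity of the preview

In this section, $\rho=1$. A *tracking law with preview $L$* selects $u(t)$ as an arbitrary function of $x(0)$ and $r(0),\dots,r(t+L)$. It must satisfy the constraints and (1), with constants $c,\delta$ common to all references.

Terminal ingredients with preview $L$ provide such a law. So do non-quadratic ingredients, provided that $0\le V_f\le c\|e\|^2$ and that the invariant terminal sets contain a ball of fixed radius around the reference.

**Theorem 2.** *Let $n\ge2$, $L\ge1$ and $m(L+1)\ge n$. There are compact sets $\mathcal Z$ and $\mathcal Z_r\subset\operatorname{int}\mathcal Z$ and a smooth $f$ such that every reference is trackable, but no tracking law with preview $L$ exists. If also $mL<n$, both properties hold for every smooth system sufficiently $C^2$-close to $f$ on $\mathcal Z$.*

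For $n>m$, the last assertion applies to $L=\lceil n/m\rceil-1$. Since every residual set meets every nonempty open set, the preview in Theorem 1 is optimal. The first assertion applies to arbitrarily large $L$.

*Proof.* **Part I: The system.** The state passes cyclically through $L+1$ distant balls of radius $h$, called phases $0,\dots,L$. In each ball, $\xi$ denotes the displacement from the center.

Each phase $k<L$ has one input ball of radius $h$. Phase $L$ has disjoint input balls of radius $h$, labeled by a sign $\pm$ and an offset $o$ from a finite set $\mathcal O\ni0$. Let $\mathcal Z_r$ be the union of the corresponding products of balls, and let $\mathcal Z$ be a compact neighborhood of it.

Put $M=m(L+1)$. The local input coordinates in phase $k$ are $v_j$, $km<j\le(k+1)m$. Define
$$b_1=\xi_2\mathsf e_2,\qquad b_j=\mathsf e_{j+1}\ \ (1<j<n),\qquad b_j=0\ \ (n\le j<M),\qquad b_M=\mathsf e_2,$$
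$$\Lambda_\pm=\operatorname{diag}\left(2\begin{pmatrix}1&\pm1\\\mp1&1\end{pmatrix},\,16I_{n-2}\right).$$
The coordinate in the next phase is
$$\xi^+=\sum_j\big(v_jb_j+\tfrac12v_j^2\mathsf e_1\big)+\begin{cases}\xi,&k<L,\\ \Lambda_\pm\xi+o,&k=L,\end{cases}$$
where the sum runs over the inputs of phase $k$. Extend this map smoothly to obtain $f$. The centers are chosen last, so far apart that each image has positive distance from all state balls except the next one.

**Part II: Trackability.** Evaluate the Jacobians at $\xi=0$, $v=0$. Over two rounds of phases $0,\dots,L$, the reachable subspace contains $\mathsf e_2,\dots,\mathsf e_n$ and $\Lambda_\pm\mathsf e_2=2(\pm\mathsf e_1+\mathsf e_2)$. It is therefore $\mathbb R^n$.

The Jacobians do not depend on $o$. We can thus fix $h$, independently of $\mathcal O$, so that this rank condition holds throughout $\mathcal Z_r$, for $f$ and for all nearby systems. Then $d=0$ on $\mathcal W_{3(L+1)}$, and Assumption 1 holds. By Proposition 1(a) with preview $3(L+1)$, every reference is trackable.

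**Part III: Continuation.** First let $mL<n$. For a small $\varepsilon>0$, choose $\mathcal O$ to be an $\varepsilon$-net of the ball of radius $16h$. We prove the following claim for all systems near $f$.

*Let a state of phase $L$, a matrix $H\in\mathbb R^{(n-2)\times2}$ with $\|H\|\le\varepsilon$, and a sign be given. Then there is a path in $\mathcal Z_r$ from this state, with phases $L,0,\dots,L-1$, that ends in a state of phase $L$. There is also an $H'$ with $\|H'\|\le\varepsilon$ such that:*

*(C1) Every vector $(y,H'y)$, $y\in\mathbb R^2$, is the final value of a costate along the last $L$ samples.*

*(C2) A costate along the whole path leads from $(y_\pm,Hy_\pm)$ to $\lambda(y',H'y')$. Here $y_\pm=(1,\pm1+\nu)$ and $y'=(1,\omega)$, with $|\nu|,|\omega|\le\frac12$ and $|\lambda|\le1$.*

Choose $o$ such that $\zeta=\Lambda_\pm\xi+o$ satisfies $\|\zeta\|\le\varepsilon$. The unknowns are $v_1,\dots,v_M$, $\nu$ and $\eta_2,\dots,\eta_{mL}$. Start the vector $p=(y_\pm,Hy_\pm)$ in phase $L$. In the following phase $0$, start
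$$q=\mathsf e_2+\sum_{j=2}^{mL}\eta_j\mathsf e_{j+1}.$$
This is the step that requires $mL<n$. Propagate both vectors by $A_k^{-\top}$.

The costate conditions are $M$ equations for $p$ and $mL$ equations for $q$, in $M+mL$ unknowns. For the system $f$, with $\pi=(2\pm\nu)/4$, the equations for $p$ are
$$\frac\nu4+\pi v_M=0,\qquad \pi v_1+\frac{\nu(\zeta_2+v_M)}{4(1+v_1)}=0,$$
$$\pi v_j+\tfrac1{16}b_j^\top(0,0,Hy_\pm)=0\quad(1<j<M).$$
The equations for $q$ are
$$\frac{\zeta_2+v_M}{1+v_1}=0,\qquad\eta_j=0\quad(2\le j\le mL).$$

For $\zeta=0$ and $H=0$, zero is a solution with invertible Jacobian. The implicit function theorem gives a nondegenerate solution of size $O(\varepsilon)$ for all admissible data. It has $v_1=0$, so the final values are $p=(\pi,\nu/4,Hy_\pm/16)$ and $q=\mathsf e_2$. They span the graph of
$$H'=\big[\,Hy_\pm/(16\pi),\ \ 0\,\big].$$
For small $\varepsilon$, we have $\|H'\|\le\varepsilon/2$, $\lambda=\pi=\frac12+O(\varepsilon)$ and $\nu,\omega=O(\varepsilon)$. All inputs and all subsequent states lie strictly inside their balls.

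Fix such an $\varepsilon$. A $C^2$-small perturbation of $f$ is a $C^1$-small perturbation of these equations, uniformly on the compact set of data. The solutions therefore persist, with uniformly small changes. Since all required bounds hold with a margin, the claim follows.

If $mL\ge n$, we only need the claim for $f$ itself, with $\xi=0$ and $H=0$. It holds with $o=0$, $v=0$, $\nu=0$ and $q=\mathsf e_2$, and it reproduces the data $\xi=0$, $H'=0$.

**Part IV: An adverse reference.** Suppose that a tracking law with preview $L$ exists. We construct a reference whose windows $w_i$ at the times $t_i=i(L+1)$ have the phases $0,\dots,L-1$.

One application of the claim, with its first sample discarded, provides $w_0$. Each window $w_i$ comes with data $H_i$ and $y_i'$. Let $p_i(y)$ be the initial value of the costate along $w_i$ that ends at $(y,H_iy)$. It is linear in $y$. Put
$$a_i=|p_i(y_i')^\top e(t_i)|.$$

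The error $e(t_i)$ depends on the reference only up to time $t_i-1+L$, which is the last sample of $w_i$. We may therefore choose the next sign after $e(t_i)$ is known.

The bounds on $\nu$ and $\omega$ show that $y_i'$ is a convex combination of the vectors $y_+$ and $y_-$ of the two possible continuations. Choose a sign with $|p_i(y_\pm)^\top e(t_i)|\ge a_i$, and append its path.

By (C1) and (C2), a costate leads from $p_i(y_\pm)$ at time $t_i$ to $\lambda p_{i+1}(y'_{i+1})$ at time $t_{i+1}$. These costates are uniformly bounded, so (4) gives
$$a_i\le a_{i+1}+c_1\sum_{t_i\le t<t_{i+1}}\ell(t)$$
with $c_1$ independent of $i$ and $e(0)$. By (1), $a_i\to0$. Summation yields
$$|p_0(y_0')^\top e(0)|\le c_1c\,\|e(0)\|^2.$$
The vector $p_0(y_0')$ does not depend on $e(0)$, and it is nonzero because the $A_k$ are invertible. Taking $e(0)$ to be a small multiple of it gives a contradiction. ∎

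## V. Examples

### A. A persistent uncontrollable reference

The following example shows that Theorem 1 cannot be obtained by perturbing the system until all its linearizations are controllable. Let
$$x_1^+=ax_1+x_2^2,\qquad x_2^+=u,\qquad 0<|a|<1,$$
with $\rho=1$ and $0\in\operatorname{int}\mathcal Z_r$.

For some $T$, all products of $T$ Jacobians $A(r)$, $r\in\mathcal Z_r$, have norm below $1/2$. This persists under small perturbations and implies Assumption 1. Since $\operatorname{rank}B=n-1$, Proposition 1(a) shows that all references of all nearby systems are trackable.

The three equations $f(x,u)=x$ and $\det[B,\ AB]=0$ have a nondegenerate solution at the origin, because $\det[B,\ AB]=-2x_2$. Hence every sufficiently $C^2$-close system has an equilibrium with an uncontrollable mode near $a$. Thus $\mathcal G$ contains systems whose references are all trackable and which have uncontrollable modes arbitrarily close to the unit circle.

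### B. Kinematic car

The Euler discretized car in [1, Sec. V-B] has $n=5$, $m=2$ and a constant input matrix. The inputs act on the speed $v$ and the steering angle $\delta$. The position changes at the rate $v(\cos(\psi+\beta),\sin(\psi+\beta))$, where $\psi$ is the heading and $\beta=\beta(\delta)$ is the slip angle.

The Jacobian of this vector with respect to $(v,\delta)$ has determinant $v\beta'(\delta)$. This is nonzero on the reference set of [1], so $\operatorname{rank}[B,\ AB]=4=n-1$.

Lemma 1 and Proposition 1(b) apply on every compact subset of that reference set. On such a subset, terminal ingredients with preview $1$ and rate $\rho$ exist if and only if each reference is trackable with rate $\rho$. For this model, a continuous matrix $P_f(r)$ depending on a single sample therefore loses nothing in the worst-case rate, provided that the terminal controller may use the next sample.

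## VI. Conclusion

For typical smooth discrete-time systems with references in a compact set inside the constraints, trackability of each reference guarantees quadratic reference generic terminal ingredients with preview $\lceil n/m\rceil$, at the same exponential rate. For $n>m$, this number is optimal. For $n\geq2$, exceptional systems can require an arbitrarily long preview. Bounds on the size of the resulting terminal cost and terminal set remain open.

## References

[1] J. Köhler, M. A. Müller, and F. Allgöwer, "A nonlinear model predictive control framework using reference generic terminal ingredients," *IEEE Trans. Autom. Control*, vol. 65, 2020. Extended version: arXiv:1909.12765.

[2] H. Chen and F. Allgöwer, "A quasi-infinite horizon nonlinear model predictive control scheme with guaranteed stability," *Automatica*, vol. 34, 1998.

[3] T. Faulwasser and R. Findeisen, "A model predictive control approach to trajectory tracking problems via time-varying level sets of Lyapunov functions," in *Proc. CDC-ECC*, 2011.

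[4] E. Aydiner, M. A. Müller, and F. Allgöwer, "Periodic reference tracking for nonlinear systems via model predictive control," in *Proc. ECC*, 2016.

[5] I. R. Manchester and J.-J. E. Slotine, "Control contraction metrics: Convex and intrinsic criteria for nonlinear feedback design," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[6] B. Yi, R. Wang, and I. R. Manchester, "On necessary conditions of tracking control for nonlinear systems via contraction analysis," in *Proc. CDC*, 2020.

[7] J. Köhler, M. A. Müller, and F. Allgöwer, "A nonlinear tracking model predictive control scheme for dynamic target signals," *Automatica*, vol. 118, 2020.

[8] J. Köhler, M. A. Müller, and F. Allgöwer, "Nonlinear reference tracking: An economic model predictive control perspective," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[9] L. Grüne, J. Pannek, M. Seehafer, and K. Worthmann, "Analysis of unconstrained nonlinear MPC schemes with time varying control horizon," *SIAM J. Control Optim.*, vol. 48, 2010.

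[10] J.-W. Lee and G. E. Dullerud, "Uniform stabilization of discrete-time switched and Markovian jump linear systems," *Automatica*, vol. 42, 2006.

[11] R. Essick, J.-W. Lee, and G. E. Dullerud, "Control of linear switched systems with receding horizon modal information," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[12] B. Bonnard and I. Kupka, "Generic properties of singular trajectories," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 14, 1997.

[13] Y. Chitour, F. Jean, and E. Trélat, "Singular trajectories of driftless and control-affine systems," in *Proc. CDC*, 2005.

[14] F. Takens, "Detecting strange attractors in turbulence," in *Lecture Notes in Mathematics*, vol. 898. Springer, 1981.

[15] R. Vinter, "Convex duality and nonlinear optimal control," *SIAM J. Control Optim.*, vol. 31, 1993.

[16] G. Carlsson and V. de Silva, "Zigzag persistence," *Found. Comput. Math.*, vol. 10, 2010.

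[17] M. Golubitsky and V. Guillemin, *Stable Mappings and Their Singularities*. Springer, 1973.

[18] D. P. Bertsekas and S. E. Shreve, *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press, 1978.

[19] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.
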